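# A Dichotomy for Approximate Solvability and Levitin-Polyak Well-Posedness of Nonlinear Variational Inequality Systems in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real reflexive Banach space and let $F:X\to X^*$ be uniformly continuous on bounded sets. We consider the systems of mixed variational inequalities that couple finitely many copies of $F$ through a convex functional and a bounded closed convex constraint. We prove that all these systems have approximating sequences if and only if $F$ is a gradient or is of class (QM), that is, $\liminf\langle F(x_n),x_n-x\rangle\ge0$ whenever $x_n\rightharpoonup x$. The same alternative is necessary and sufficient for a Levitin-Polyak well-posedness criterion of Ceng, Xia and Yao to hold for all these systems. For scalar operators $-\operatorname{div}a(\nabla u)$ satisfying a standard Lipschitz growth condition, the dichotomy already holds for single inequalities. We also prove a perturbation principle, valid in every Banach space, for bounded convex-valued mappings that have a closed graph and satisfy a sequential form of (QM).

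*2020 Mathematics Subject Classification.* 49J40, 49K40, 47H05, 47J20.

*Key words and phrases.* Mixed variational inequality, approximating sequence, Levitin-Polyak well-posedness, operator of monotone type, gradient operator.

## 1. Introduction

Tykhonov [18] called a minimization problem well-posed when its minimizing sequences all converge to a unique minimizer. Levitin and Polyak [14] required the same of sequences that are only asymptotically feasible, and this property is now called LP well-posedness. Both notions have been carried over to variational inequalities. There a new difficulty appears. A minimization problem always has minimizing sequences, whereas a variational inequality on a noncompact set may have no approximating sequence.

In 2008, Fang, Huang and Yao [10] studied the well-posedness of mixed variational inequalities together with that of the associated inclusion and fixed point problems. Ceng and Yao [7] treated set-valued operators, and Li and Xia [15] developed the LP theory in Banach spaces. The metric characterizations in this theory include the condition that the approximate solution sets be nonempty.

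In 2016, Ceng, Xia and Yao [6] set out to remove compactness assumptions from these results. Their last theorem [6, Theorem 6.3] also dispenses with monotonicity. For a weakly closed, locally bounded operator on a bounded constraint set, it states that the problem is LP well-posed in the generalized sense, and hence solvable, once every approximating sequence has a convergent subsequence. The proof shows that limits of approximating sequences are solutions, but it does not produce such a sequence. The criterion therefore rests on the following question: which operators always have approximating sequences?

Two sufficient conditions are classical. If the operator is a gradient, one nearly minimizes its energy, as in Ekeland's principle [8]. If it is of monotone type, one uses the Galerkin method, as in Brezis's theory [4]. The latter method gives approximate solutions throughout the class (QM); see [1, 12]. In the negative direction, Lin and Sternfeld [16] constructed Lipschitz self-maps without approximate fixed points on noncompact closed convex sets, but there the map is built for the purpose. The closest converse known to us for a prescribed operator is due to Ernst and Théra [9]. They proved that the variational inequalities of a bounded linear operator on a Hilbert space are exactly solvable on all bounded closed convex sets if and only if the operator is pseudomonotone in Brezis's sense.

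In this paper we answer the question for nonlinear operators on reflexive spaces that are uniformly continuous on bounded sets, allowing finitely many copies of the operator to be coupled. Theorem 5.1 shows that the two classical conditions are the only possibilities. Consequently, among such operators there are exactly two maximal classes that are closed under direct sums and have approximate solutions on all bounded closed convex sets (Corollary 5.2). Coupling cannot be omitted in general (Example 5.4), but it can for the quasilinear operators of Theorem 6.2. The sufficiency of (QM) is deduced from a perturbation principle for set-valued mappings (Theorem 3.1), which needs neither reflexivity nor weak compactness.

## 2. Preliminaries

Let $X$ be a real Banach space. By *data* in $X$ we mean a pair $(\phi,K)$, where $K\subset X$ is bounded, closed and convex, $\phi:X\to\mathbf R\cup\{+\infty\}$ is convex and lower semicontinuous, and $D=K\cap\operatorname{dom}\phi\ne\emptyset$. For $F:X\to2^{X^*}$ we consider

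$$\mathrm{GMVI}(F,\phi,K):\quad\text{find }x\in D\text{ such that }g(x,u)\le0\text{ for some }u\in F(x),$$

where

$$g(x,u)=\sup_{y\in K}\{\langle u,x-y\rangle+\phi(x)-\phi(y)\}$$

is the *gap*. The problem is *approximately solvable* if $\inf\{g(x,u):x\in D,\ u\in F(x)\}=0$.

**Definition 2.1.** A mapping $F:X\to2^{X^*}$ is said to be

(i) *admissible* if it has nonempty convex values, is bounded on bounded sets, and has a norm $\times$ weak* closed graph;

(ii) *regular* if it is single-valued and uniformly continuous on bounded sets;

(iii) a *gradient* if it is the derivative of a $C^1$ functional on $X$;

(iv) *of class* (QM) if $x_n\rightharpoonup x$ and $u_n\in F(x_n)$ imply $\liminf_n\langle u_n,x_n-x\rangle\ge0$;

(v) *of class* (Q) if there are no bounded sequence $\{x_n\}$, elements $u_n\in F(x_n)$ and constant $c>0$ such that $\langle u_n,x_n-x_m\rangle\le-c$ for all $m<n$.

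Regular operators are admissible. The class (QM) contains the monotone, the compact and the Brezis pseudomonotone operators, and their sums. Its members are called quasimonotone in degree theory [1, 12]. We avoid this word because it has another meaning in optimization.

Let $\alpha:X\to[0,+\infty)$ be continuous and positively homogeneous of some degree $p>1$. Then $\alpha(z)\le C\|z\|^p$ for some $C$. The choice $\alpha=0$ is allowed.

**Definition 2.2** (see [6]). A sequence $\{x_n\}\subset\operatorname{dom}\phi$ is *LP $\alpha$-approximating* if $d(x_n,K)\to0$ and there are $u_n\in F(x_n)$ and $0<\epsilon_n\to0$ with

$$\langle u_n,x_n-y\rangle+\phi(x_n)-\phi(y)\le\alpha(x_n-y)+\epsilon_n,\quad\forall y\in K.\tag{2.1}$$

The problem has *property* (AP) if each such sequence has a norm convergent subsequence. It is *strongly LP $\alpha$-well-posed in the generalized sense* if it has a solution and each such sequence has a subsequence converging in norm to a solution.

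An approximately solvable problem has an LP $\alpha$-approximating sequence for every $\alpha$. Part (i) of the next lemma is the argument of [6, Theorem 6.3].

**Lemma 2.3.** *Let $F$ be admissible and let $x_n,u_n$ be as in Definition 2.2.*

(i) *If $x_n\to x$, then $x$ solves $\mathrm{GMVI}(F,\phi,K)$.*

(ii) *If $\phi$ is finite and Lipschitz on bounded sets, then $\limsup_n g(x_n,u_n)\le0$.*

*Proof.* (i) Let $u$ be a weak* cluster point of $\{u_n\}$. Then $x\in K$, $u\in F(x)$ and

$$\langle u,x-y\rangle+\phi(x)-\phi(y)\le\alpha(x-y),\quad\forall y\in D.$$

In particular $x\in D$. Replace $y$ by $x+\tau(y-x)$, use convexity, divide by $\tau$ and let $\tau\downarrow0$.

(ii) Choose $\bar x_n\in K$ with $r_n=\|x_n-\bar x_n\|\to0$. Apply (2.1) to $\bar x_n+\tau(y-\bar x_n)$, where $y\in K$ and $0<\tau<1$. This gives

$$\tau g(x_n,u_n)\le Cr_n+C(\tau+r_n)^p+\epsilon_n,$$

with $C$ independent of $n$ and $\tau$. Let $n\to\infty$ and then $\tau\downarrow0$. □

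**Proposition 2.4.** *Let $X$ be reflexive and $F$ admissible. The following statements are equivalent:*

(i) *$F$ is not of class* (Q);

(ii) *$F$ is not of class* (QM);

(iii) *there are a bounded sequence $\{a_n\}_{n\ge0}$, elements $u_n\in F(a_n)$ and $c>0$ such that*

$$\langle u_n,a_m-a_n\rangle\ge c,\quad\forall m\ne n.\tag{2.2}$$

*Proof.* (i) ⇒ (ii). Take sequences violating (Q). We may assume that $x_n\rightharpoonup x$, $u_n\rightharpoonup u$ and $\langle u_n,x_n\rangle\to b$. Letting first $n$ and then $m$ tend to infinity gives $b\le\langle u,x\rangle-c$. Thus $\lim_n\langle u_n,x_n-x\rangle\le-c$.

(ii) ⇒ (iii). After passing to a subsequence we have $x_n\rightharpoonup x$, $u_n\rightharpoonup u$ and, for some $c>0$,

$$\langle u_n,x_n-x\rangle\le-2c,\qquad|\langle u,x_n-x\rangle|\le c/2.$$

Both $u_n-u$ and $x_n-x$ are weakly null. Hence an inductively chosen further subsequence satisfies $|\langle u_n-u,x_m-x\rangle|\le c/2$ for all $m\ne n$. This subsequence satisfies (2.2).

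The implication (iii) ⇒ (i) is immediate. □

## 3. Levitin-Polyak Well-Posedness under Small Perturbations

In this section we show that condition (Q) can replace compactness of the constraint set. The perturbation is a rapidly decreasing series of penalties, a device borrowed from Borwein and Preiss [3]. A *polytope* is the convex hull of a nonempty finite set.

**Theorem 3.1.** *Let $X$ be any real Banach space, let $F$ be admissible and of class* (Q), *and let $(\phi,K)$ be data in $X$. For each $\delta>0$ there is a convex $\delta$-Lipschitz function $\psi:X\to\mathbf R$ such that $\mathrm{GMVI}(F,\phi+\psi,K)$ has a solution. In particular, $\mathrm{GMVI}(F,\phi,K)$ is approximately solvable.*

*If $\phi$ is finite and Lipschitz on bounded sets, then $\psi$ can be chosen so that $\mathrm{GMVI}(F,\phi+\psi,K)$ is strongly LP $\alpha$-well-posed in the generalized sense.*

*Proof.* We refer to the additional assumption on $\phi$ as the Lipschitz case.

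*Step 1.* Let $\chi$ be the sum of $\phi$ and a convex Lipschitz function, and let $c>0$. We claim that there are a polytope $C\subset D$ and $\rho\ge0$, with $\rho>0$ in the Lipschitz case, such that

$$\sup_{y\in C}\{\langle u,x-y\rangle+\chi(x)-\chi(y)\}>-c\tag{3.1}$$

whenever $x\in\operatorname{dom}\phi$, $d(x,K)\le\rho$ and $u\in F(x)$.

Suppose not. Put $r_n=1/n$ in the Lipschitz case and $r_n=0$ otherwise. Starting from any $\bar x_0\in D$, we find inductively $x_n\in\operatorname{dom}\phi$, $u_n\in F(x_n)$ and $\bar x_n\in D$ such that $\|x_n-\bar x_n\|\le2r_n$ and

$$\langle u_n,x_n-\bar x_m\rangle+\chi(x_n)-\chi(\bar x_m)\le-c,\quad\forall m<n.$$

The sequence $\{u_n\}$ is bounded, and $\chi(x_n)-\chi(\bar x_n)\to0$. Since $\chi$ has a continuous affine minorant, it is bounded below on $K$. So along a subsequence $\chi(\bar x_n)$ converges or increases. For all large $m<n$ in this subsequence we get $\langle u_n,x_n-x_m\rangle\le-c/2$, contrary to (Q).

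*Step 2.* Set

$$R=1+\operatorname{diam}K,\qquad\delta_1=\frac\delta2,\qquad\delta_{j+1}=\frac{\delta_j}{2jR},\qquad c_j=\frac{\delta_j}{j}.$$

Choose $C_j,\rho_j$ inductively by Step 1, with $c=c_j$ and $\chi=\phi+\sum_{i<j}\delta_i\,d(\cdot,C_i)$. The function

$$\psi=\sum_{j\ge1}\delta_j\,d(\cdot,C_j)$$

is convex and $\delta$-Lipschitz, and $\sum_{i\ge j}\delta_i\,d(y,C_i)\le c_j$ for $y\in C_j$.

Suppose that $x\in\operatorname{dom}\phi$, $d(x,K)\le\rho_j$, $u\in F(x)$ and

$$\langle u,x-y\rangle+(\phi+\psi)(x)-(\phi+\psi)(y)\le c_j,\quad\forall y\in C_j.\tag{3.2}$$

By (3.1) we have $-c_j+\delta_j\,d(x,C_j)-c_j\le c_j$. Therefore

$$d(x,C_j)\le3/j.\tag{3.3}$$

*Step 3.* For each polytope $S\subset D$, the finite-dimensional problem $\mathrm{GMVI}(F,\phi+\psi,S)$ has a solution $x_S$, with corresponding element $u_S\in F(x_S)$. This follows from Kakutani's theorem. Indeed, $\phi+\psi$ is continuous on $S$, and restricting the functionals in $F(x)$ to $\operatorname{span}S$ gives an upper semicontinuous mapping with compact convex values.

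Order the polytopes by inclusion and take a universal subnet of $(x_S,u_S)$. For each $j$, the points $x_S$ eventually satisfy (3.3). Since $C_j$ is compact, they eventually lie in one ball of radius $4/j$. Thus $x_S$ converges in norm to some $x\in K$, and $u_S$ converges weak* to some $u\in F(x)$. Each $y\in D$ eventually belongs to $S$, so passing to the limit shows that $x$ solves $\mathrm{GMVI}(F,\phi+\psi,K)$. Its gap for the original problem is at most $\delta R$.

In the Lipschitz case, let $\{x_n\}$ be LP $\alpha$-approximating for the perturbed problem. By Lemma 2.3(ii), for each $j$ it eventually satisfies (3.2), and hence (3.3). So it is totally bounded. Its cluster points are solutions by Lemma 2.3(i). □

**Theorem 3.2.** *Let $X$ be reflexive and $F$ admissible. Then $F$ is of class* (QM) *if and only if, for every nonempty bounded closed convex $K$ and every $\delta>0$, some convex $\delta$-Lipschitz function $\psi$ makes $\mathrm{GMVI}(F,\psi,K)$ strongly LP $\alpha$-well-posed in the generalized sense.*

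*Proof.* If $F$ is of class (QM), apply Proposition 2.4 and Theorem 3.1.

Otherwise take $a_n,u_n$ as in (2.2), and put $K=\overline{\operatorname{conv}}\{a_n\}$ and $R=\operatorname{diam}K$. Each convex combination $y=\sum\lambda_ma_m$ satisfies

$$\langle u_n,y-a_n\rangle\ge c(1-\lambda_n)\ge(c/R)\|y-a_n\|.$$

Thus every $a_n$ is a solution whenever $\psi$ is $(c/R)$-Lipschitz. By (2.2) and the boundedness of $\{u_n\}$, the sequence $\{a_n\}$ has no convergent subsequence. □

**Remark 3.3.** In reflexive spaces, the existence assertion of Theorem 3.1 is classically obtained by adding a small multiple of a duality mapping; see [1]. Outside reflexive spaces, (Q) cannot be replaced by (QM). Gossez's operator [11] on $\ell_1$, given by $(Fx)_n=\sum_{m>n}x_m-\sum_{m<n}x_m$, is monotone. On the probability simplex its gap is at least $1$, since $\langle Fx,x\rangle=0$ and $(Fx)_n\to-1$.

## 4. Systems without Approximating Sequences

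In this section $X$ is reflexive and $F:X\to X^*$ is regular. For $k\ge1$ we define $F_k$ on $X^k$ by

$$F_k(x_1,\dots,x_k)=(F(x_1),\dots,F(x_k)).$$

A *system governed by $F$* is a problem $\mathrm{GMVI}(F_k,\phi,K)$ with data $(\phi,K)$ in $X^k$. Its components interact only through the data.

For a Banach space $Z$, a regular operator $G:Z\to Z^*$ and a nonempty bounded convex set $M\subset Z$, put

$$\gamma(G,M)=\inf_{z\in M}\sup_{y\in M}\langle G(z),z-y\rangle.$$

A *pullback* of $F$ is an operator $z\mapsto T^*F(a+Tz)$, where $a\in X$ and $T:Z\to X$ is bounded and linear. Let $\mathcal C(Z)$ be the closure, for uniform convergence on bounded sets, of the convex cone generated by these pullbacks. A pullback to $Z$ of a member of $\mathcal C(Y)$ again belongs to $\mathcal C(Z)$.

**Lemma 4.1.** *If $G\in\mathcal C(Z)$ and $\gamma(G,M)>0$, then $\gamma(F_k,K)>0$ for some $k$ and some nonempty bounded closed convex set $K\subset X^k$.*

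*Proof.* Positivity of $\gamma$ survives small uniform perturbations on $M$. We may therefore assume that $G$ is a finite combination of pullbacks with positive rational coefficients. After clearing denominators and repeating terms, we have

$$G(z)=\sum_{i=1}^kT_i^*F(a_i+T_iz).$$

For $\Phi(z)=(a_i+T_iz)_{i=1}^k$ this gives

$$\langle F_k(\Phi z),\Phi z-\Phi y\rangle=\langle G(z),z-y\rangle.$$

Take $K=\overline{\Phi(M)}$ and use the continuity of the gap. □

**Lemma 4.2.** *Suppose that $F$ is neither monotone nor a gradient. Then $\mathcal C(Z)$ contains all constant operators. Moreover, for any $\ell_1,\ell_2\in Z^*$ there is a continuous quadratic form $q\ge0$ on $Z$ such that $z\mapsto\ell_1(z)\ell_2-q'(z)$ belongs to $\mathcal C(Z)$.*

*Proof.* Since $F\ne0$, there are $a,e\in X$ with $\langle F(a),e\rangle=1$. Given $\ell\in Z^*$, put $Tz=\ell(z)e$. The operator $T^*F(a+\epsilon Tz)$ is a positive multiple of a pullback, and it tends to the constant $\ell$ as $\epsilon\downarrow0$.

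Let $G\in\mathcal C(\mathbf R^d)$, and let $\widetilde G$ be its convolution with a nonnegative smooth kernel of compact support. Approximation by Riemann sums gives $\widetilde G\in\mathcal C(\mathbf R^d)$. The operators

$$z\mapsto\epsilon^{-1}\big(\widetilde G(b+\epsilon z)-\widetilde G(b)\big)$$

also belong to this cone. Hence so does every Jacobian matrix $\widetilde G'(b)$.

Since $F$ is not monotone, some pullback to $\mathbf R$ is not nondecreasing. One of its mollifications then has a negative derivative somewhere. Thus $-I\in\mathcal C(\mathbf R)$, and consequently $-I\in\mathcal C(\mathbf R^2)$.

Suppose that all matrices in $\mathcal C(\mathbf R^2)$ were symmetric. Then all mollified planar pullbacks would have zero circulation around triangles, and so would $F$. The functional $E(x)=\int_0^1\langle F(tx),x\rangle\,dt$ would satisfy

$$E(y)-E(x)=\int_0^1\langle F(x+t(y-x)),y-x\rangle\,dt.$$

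This gives $E'=F$, a contradiction.

So $\mathcal C(\mathbf R^2)$ contains a nonsymmetric matrix $A$. After scaling and possibly exchanging the coordinates, $A_{21}-A_{12}=1$. Let $L(z_1,z_2)=(0,z_1)$. For large $t>0$ the matrix $L-(A-tI)$ is symmetric and positive semidefinite, while $A-tI\in\mathcal C(\mathbf R^2)$. With $Tz=(\ell_1(z),\ell_2(z))$, the form

$$q(z)=\tfrac12\langle(L-A+tI)Tz,Tz\rangle$$

has the required property. □

The next lemma allows us to add a nonlinear term of finite rank.

**Lemma 4.3.** *Suppose that $F$ is neither monotone nor a gradient. Let*

$$G(z)=H(z)+\sum_{j=1}^r f_j(z)\ell_j,\tag{4.1}$$

*where $H\in\mathcal C(Z)$, $\ell_j\in Z^*$, and each $f_j:Z\to\mathbf R$ is convex and Lipschitz on bounded sets. If $\gamma(G,M)>0$, then the conclusion of Lemma 4.1 holds.*

*Proof.* Write $\gamma_0=\gamma(G,M)$. Choose $W>0$ with $|f_j|\le W$ on $M$ for all $j$, and set $\epsilon=\gamma_0/(4rW)$. Define

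$$M_1=\{(z,t)\in M\times\mathbf R^r:\ f_j(z)\le t_j\le W\text{ for all }j\},$$

$$G_1(z,t)=\Big(H(z)+\sum_jt_j\ell_j,\ \epsilon,\dots,\epsilon\Big).$$

Fix $(z,t)\in M_1$, and put $s=\sum_j(t_j-f_j(z))$ and $f=(f_1,\dots,f_r)$. Testing with $(z,f(z))$ shows that the gap at $(z,t)$ is at least $\epsilon s$. Testing with the points $(y,f(y))$, $y\in M$, shows that it is at least $\gamma_0/2-Cs$, where $C=\operatorname{diam}M\cdot\max_j\|\ell_j\|$. Hence $\gamma_1=\gamma(G_1,M_1)>0$.

By Lemma 4.2, $G_1=G_2+q'$, where $G_2\in\mathcal C(Z\times\mathbf R^r)$ and $q\ge0$ is a continuous quadratic form. Put

$$M_3=\{(\zeta,w)\in M_1\times\mathbf R:\ q(\zeta)\le w\le\sup\nolimits_{M_1}q\},\qquad G_3(\zeta,w)=(G_2(\zeta),1).$$

Then $M_3$ is bounded and convex, and $G_3\in\mathcal C(Z\times\mathbf R^{r+1})$.

Let $(\zeta,w)\in M_3$, $\xi\in M_1$ and $0<\tau<1$. Test with $(\zeta_\tau,q(\zeta_\tau))$, where $\zeta_\tau=\zeta+\tau(\xi-\zeta)$. The gap at $(\zeta,w)$ is at least

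$$\langle G_2(\zeta),\zeta-\zeta_\tau\rangle+q(\zeta)-q(\zeta_\tau)=\tau\langle G_1(\zeta),\zeta-\xi\rangle-\tau^2q(\xi-\zeta).$$

Thus $\gamma(G_3,M_3)\ge\tau\gamma_1-\tau^2\sup_{M_1-M_1}q$, which is positive for small $\tau$. Now apply Lemma 4.1. □

We come to the main construction. Pushing points along an infinite path to destroy approximate fixed points goes back to Lin and Sternfeld [16]. The use of forward and backward motion near a path follows Hirsch, Papadimitriou and Vavasis [13]; see also Rubinstein's version with error-correcting codes [17].

The difficulty here is that $F$ is prescribed, and we know something about it only near the points in (2.2). We therefore use many copies of $F$ and move them one at a time. The copies at rest outweigh the unknown forces on those in motion.

**Lemma 4.4.** *If $F$ is not of class* (QM), *then there are an operator $G$ of the form* (4.1) *and a nonempty bounded convex set $M$ with $\gamma(G,M)>0$.*

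*Proof.* Take $\{a_n\}$ and $c$ as in (2.2), and put

$$B=c^{-1}\sup\{|\langle F(y),y'-y''\rangle|:\ y,y',y''\in\overline{\operatorname{conv}}\{a_n\}\}.$$

Then $1\le B<\infty$. Fix an integer $N\ge100B$. Let $\{e_n\}_{n\ge0}$ be the unit vectors of $\ell_1$, and set

$$\Delta=\Big\{x\in\ell_1:\ x_n\ge0,\ \sum_nx_n=1\Big\},\qquad Z=\ell_1\times\mathbf R,\qquad M=\Delta\times[-1,2].$$

In this proof $x_n$ denotes a coordinate of $x$, and $x_{-1}=0$.

*Step 1: the contribution of $F$.* For $0\le i<N$ define $T_i:\ell_1\to X$ by $T_ie_n=a_{\lfloor(n+i)/N\rfloor}$. Let

$$H(x)=c^{-1}\sum_{i=0}^{N-1}T_i^*F(T_ix),\qquad H_m(x)=\langle H(x),e_m\rangle.$$

The number of indices $i$ with $T_ie_m\ne T_ie_n$ is $\min\{|m-n|,N\}$. Hence, for $x\in\Delta$,

$$|H_{m+1}(x)-H_m(x)|\le B,\qquad|H_m(x)-H_n(x)|\le NB.\tag{4.2}$$

If $y\in\Delta$ is supported in $\{n-1,n,n+1\}$, then $T_iy=T_ie_n$ for all but at most two indices $i$. By (2.2),

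$$H_m(y)-H_n(y)\ge\min\{|m-n|,N\}-2-2B,\quad\forall m\ge0.$$

A point $x\in\Delta$ with $x_{n-1}+x_n+x_{n+1}>1-\rho$ lies within distance $2\rho$ of such a $y$. Since $H$ is uniformly continuous on $\Delta$, we can fix $\rho\in(0,1/100]$, independent of $n$, such that all these points satisfy

$$H_m(x)-H_n(x)\ge\min\{|m-n|,N\}-5B,\quad\forall m\ge0.\tag{4.3}$$

*Step 2: the operator $G$.* For $j\in\mathbf Z$ let $\mu_j(x)$ be the sum of the $x_n$ with $n\equiv j\pmod N$. Define

$$P_m=1-\mu_{m-1}-\mu_m-\mu_{m+1},\qquad V_m=\mu_{m-1}-\mu_{m+1},$$

$$\nu(x)=\sup_{n\ge0}(x_{n-1}+x_n+x_{n+1}),$$

$$\theta(x)=-2+\frac3\rho\big(\nu(x)-1+\rho\big)_++\frac2\rho\big(x_0-1+\rho\big)_+.$$

The function $\theta$ is convex and Lipschitz. On $\Delta$ it has the following properties:

- $\theta(x)=-2$ if $\nu(x)\le1-\rho$;
- $\theta(x)\le1$ if $x_0\le1-\rho$;
- $\theta(x)\ge1$ if $\nu(x)=1$;
- $\theta(e_0)=3$.

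Set $\Lambda=NB+N+16B+1$. Define $G(x,h)=\big((G_m)_{m\ge0},\ \theta(x)-h\big)\in\ell_\infty\times\mathbf R$ by

$$G_m=H_m(x)+NP_m(x)+4Bh\,V_m(x)+\Lambda(2h-3)_+\mathbf 1_{\{m\ne0\}}.\tag{4.4}$$

The variable $h$ acts as a switch. Concentrated mass is pushed forward when $h=-1$ and backward when $h$ is near $1$. When $h=2$, all mass is sent to $e_0$.

The two middle terms of (4.4) are $N$-periodic in $m$. As a functional on $\ell_1$, their sum is

$$\sum_{j=0}^{N-1}\big(NP_j(x)+B(h+V_j(x))^2-B(h-V_j(x))^2\big)\mu_j.$$

The functions $(2h-3)_+$ and $\theta(x)-h$ are convex. Absorbing minus signs into the functionals $\ell_j$, we see that $G$ has the form (4.1).

*Step 3: a consequence of a zero gap.* Suppose that $\gamma(G,M)=0$. We claim that some $(x,h)\in M$, with support $S=\{m:x_m>0\}$, satisfies

$$G_m\le G_n+\tfrac14,\quad\forall m\in S,\ n\ge0,\tag{4.5}$$

$$\theta(x)-h\ge-\tfrac14\ \text{ if }h<2,\qquad\theta(x)-h\le\tfrac14\ \text{ if }h>-1.\tag{4.6}$$

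Take a point of $M$ whose gap is less than $\eta^2$. This gap is the sum of the two nonnegative terms

$$\sum_mx_m\big(G_m-\inf_nG_n\big)\qquad\text{and}\qquad\max_{-1\le h'\le2}(\theta(x)-h)(h-h').$$

The indices with $G_m>\inf_nG_n+\eta$ carry mass at most $\eta$. Move this mass to one of the remaining indices. If $\theta(x)-h>\eta$ at the original point, replace $h$ by $-1$; if $\theta(x)-h<-\eta$, replace $h$ by $2$. Either replacement changes $h$ by at most $\eta$. Since $G$ is uniformly continuous on $M$, the new point satisfies (4.5) and (4.6) when $\eta$ is small.

*Step 4: the support is short.* Suppose that $h=2$. By (4.2) and the choice of $\Lambda$, we have $G_m-G_0\ge1$ for all $m\ge1$. Then (4.5) gives $x=e_0$, so $\theta(x)-h=1$, contrary to (4.6).

Thus $h<2$, and (4.6) gives $\theta(x)\ge h-1/4>-2$. Hence $x_{n-1}+x_n+x_{n+1}>1-\rho$ for some $n\ge0$. If $x_0>1-\rho$, we take $n=0$. Otherwise $\theta(x)\le1$, and so $h\le5/4$. In both cases the last term of (4.4) vanishes at the index $n$.

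We also have $P_n(x)\le\rho$ and $|4BhV_m(x)|\le8B$ for all $m$. By (4.3) and (4.5), every $m\in S$ therefore satisfies

$$\min\{|m-n|,N\}+NP_m(x)\le\tfrac14+5B+N\rho+16B<N/4.$$

It follows first that any two elements of $S$ differ by less than $N/2$. Consequently,

$$x_{m-1}+x_m+x_{m+1}=1-P_m(x)>3/4,\quad\forall m\in S.$$

No two of these triples of indices can be disjoint, so $\max S-\min S\le2$. Hence $\nu(x)=1$ and $\theta(x)\ge1$. By (4.6), either $h=-1$ or $h\ge3/4$.

*Step 5: the contradiction.* Whenever $m\ge0$ and $S\subset\{m-1,m,m+1,m+2\}$, we have

$$P_{m+1}(x)-P_m(x)=x_{m-1}-x_{m+2},\qquad V_{m+1}(x)-V_m(x)=1-2(x_{m-1}+x_{m+2}).$$

If $h=-1$, take $m=\min S$. By (4.2),

$$G_m-G_{m+1}\ge-B+Nx_{m+2}+4B(1-2x_{m+2})\ge3B,$$

contrary to (4.5).

If $h\ge3/4$ and $S\ne\{0\}$, take $m+1=\max S$. The last term of (4.4) is nondecreasing in the index, so

$$G_{m+1}-G_m\ge-B+Nx_{m-1}+4Bh(1-2x_{m-1})\ge2B,$$

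again contrary to (4.5).

In the remaining case, $3/4\le h<2$ and $x=e_0$. Then $\theta(x)-h>1$, contrary to (4.6). Therefore $\gamma(G,M)>0$. □

**Theorem 4.5.** *Let $X$ be reflexive, and let $F$ be a regular operator that is neither a gradient nor of class* (QM). *Then there are $k\ge1$ and a nonempty bounded closed convex set $K\subset X^k$ with $\gamma(F_k,K)>0$. The problem $\mathrm{GMVI}(F_k,0,K)$ has no LP $\alpha$-approximating sequence, for any $\alpha$.*

*Proof.* Since $F$ is not of class (QM), it is not monotone. Lemmas 4.4 and 4.3 give $k$ and $K$.

Suppose that $\{x_n\}$ is LP $\alpha$-approximating, and choose $\bar x_n\in K$ with $\|x_n-\bar x_n\|\to0$. By Lemma 2.3(ii) and uniform continuity, the gap at $\bar x_n$ tends to zero. This is impossible. □

## 5. Conditions for Levitin-Polyak Well-Posedness

In this section we combine the preceding results. On each space $X^k$ we fix an arbitrary functional $\alpha$ as in Section 2.

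**Theorem 5.1.** *Let $X$ be a real reflexive Banach space, and let $F:X\to X^*$ be uniformly continuous on bounded sets. The following statements are equivalent:*

(i) *every system governed by $F$ is approximately solvable;*

(ii) *every system governed by $F$ that has property* (AP) *is strongly LP $\alpha$-well-posed in the generalized sense;*

(iii) *every system governed by $F$ with $\phi=0$ has an LP $\alpha$-approximating sequence;*

(iv) *$F$ is a gradient or is of class* (QM).

*Proof.* (i) ⇒ (ii). An LP $\alpha$-approximating sequence exists by (i). By (AP) and Lemma 2.3(i), each such sequence has a subsequence converging to a solution.

(ii) ⇒ (iii). A system without LP $\alpha$-approximating sequences has property (AP), so by (ii) it has a solution. This solution gives a constant approximating sequence, a contradiction.

(iii) ⇒ (iv). This is Theorem 4.5.

(iv) ⇒ (i). Both properties in (iv) pass from $F$ to $F_k$. If $F_k$ is of class (QM), apply Proposition 2.4 and Theorem 3.1.

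Suppose instead that $F_k=E'$. Let $R=\operatorname{diam}K$, and let $\omega$ be the modulus of continuity of $F_k$ on $K$. The function $E+\phi$ is bounded below on $K$. For $0<\tau<1$, choose $x\in D$ at which it is within $\tau^2$ of its infimum. Comparison with $x+\tau(y-x)$, $y\in D$, gives

$$-\tau^2\le\tau\big[\langle F_k(x),y-x\rangle+\phi(y)-\phi(x)+R\,\omega(\tau R)\big].$$

Thus the gap at $x$ is at most $\tau+R\,\omega(\tau R)$, which tends to zero with $\tau$. □

**Corollary 5.2.** *Let $\mathcal A$ be a class of regular operators on reflexive spaces that is closed under finite direct sums. Then $\mathrm{GMVI}(F,\phi,K)$ is approximately solvable for all $F\in\mathcal A$ and all data if and only if all members of $\mathcal A$ are gradients or all are of class* (QM).

*Proof.* Sufficiency follows from Theorem 5.1. Conversely, suppose that $G\in\mathcal A$ is not a gradient and $H\in\mathcal A$ is not of class (QM). Then $F=G\oplus H$ has neither property, and every $F_k$ belongs to $\mathcal A$. Apply Theorem 4.5. □

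**Remark 5.3.** The operator $F(x)=-x+\langle x,e_1\rangle e_2$ on $\ell_2$ is neither a gradient nor of class (QM). Each $F_k$ is bounded and linear, hence weakly closed and locally bounded. Theorem 4.5 gives a problem that has property (AP) vacuously and has no solution. So [6, Theorem 6.3] needs the additional hypothesis that an approximating sequence exists. For systems governed by a regular operator, Theorem 5.1 determines exactly when this hypothesis is automatic.

The number $k$ in Theorem 4.5 may depend on $F$, and it cannot always be taken equal to $1$.

**Example 5.4.** On $\ell_2$ define the Lipschitz operators

$$U(x)=2\sum_n(1-2\|x-e_n\|)_+\,e_n,\qquad F(x)=x-U(x).$$

At most one term of the sum is nonzero at each point. Since $F(e_n)=-e_n$, the operator $F$ is not of class (QM). It is not a gradient, because $\partial_2U_1\ne0=\partial_1U_2$ at $e_1+e_2/4$.

Nevertheless, $\mathrm{GMVI}(F,\phi,K)$ has a solution for all data. Let $\Pi$ be the proximal mapping of $\phi+\delta_K$, where $\delta_K$ is the indicator function of $K$. The problem is equivalent to $x=\Pi(U(x))$, so it suffices to find a fixed point of $U\circ\Pi$.

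If $U(\Pi(0))=0$, we are done. Otherwise $U(\Pi(0))$ is a positive multiple of some $e_n$. The continuous map $t\mapsto\langle U(\Pi(te_n)),e_n\rangle$ sends $[0,2]$ into itself and is positive at $0$. It therefore has a fixed point $t>0$. Since $U$ has at most one nonzero coordinate, $U(\Pi(te_n))=te_n$.

## 6. Links with Inclusion, Fixed Point and Quasilinear Problems

In this section we first transfer the dichotomy to the inclusion and fixed point formulations used in [6, 10].

**Theorem 6.1.** *Let $X$ be reflexive and $F$ regular. The statements of Theorem 5.1 are equivalent to*

(v) *for all $k$ and all data in $X^k$, the closure of the range of $F_k+\partial(\phi+\delta_K)$ contains $0$.*

*If $X$ is a Hilbert space, $\lambda>0$, and $\Pi_\lambda$ denotes the proximal mapping of $\lambda(\phi+\delta_K)$, they are also equivalent to*

(vi) *for all $k$ and all data in $X^k$, $\inf_{x\in K}\|x-\Pi_\lambda(x-\lambda F_k(x))\|=0$.*

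*Proof.* Put $\chi=\phi+\delta_K$. If the gap at $x\in D$ is at most $\epsilon$, then $-F_k(x)$ is an $\epsilon$-subgradient of $\chi$ at $x$. The Brøndsted–Rockafellar theorem [5] gives $x'$ and $v\in\partial\chi(x')$ with

$$\|x-x'\|\le\sqrt\epsilon,\qquad\|v+F_k(x)\|\le\sqrt\epsilon.$$

By uniform continuity, (i) implies (v). Conversely, if $w\in F_k(x)+\partial\chi(x)$, then the gap at $x$ is at most $\|w\|\operatorname{diam}K$.

In the Hilbert case the same inclusion gives $x=\Pi_\lambda(x-\lambda F_k(x)+\lambda w)$. Since $\Pi_\lambda$ is nonexpansive, (v) implies (vi). Conversely, the point $x'=\Pi_\lambda(x-\lambda F_k(x))$ satisfies

$$\lambda^{-1}(x-x')+F_k(x')-F_k(x)\in F_k(x')+\partial\chi(x').$$

By uniform continuity, (vi) implies (v). □

Finally, let $O\subset\mathbf R^d$ be nonempty, bounded and open, let $2\le s<\infty$, and let $a:\mathbf R^d\to\mathbf R^d$ satisfy

$$|a(\xi)-a(\eta)|\le C(1+|\xi|+|\eta|)^{s-2}|\xi-\eta|.$$

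On $X=W_0^{1,s}(O)$ define

$$\langle F(u),v\rangle=\int_Oa(\nabla u)\cdot\nabla v\,dx.$$

**Theorem 6.2.** *For this operator, $\mathrm{GMVI}(F,0,K)$ is approximately solvable for every nonempty bounded closed convex set $K\subset X$ if and only if $a$ is monotone or $F$ is a gradient.*

*Proof.* By Hölder's inequality $F$ is Lipschitz on bounded sets. Sufficiency therefore follows from Theorem 5.1.

For necessity, fix $k$. Choose $r>0$ and points $b_1,\dots,b_k$ such that the sets $b_i+rO$ are disjoint subsets of $O$. Extending functions by zero, put

$$T(u_1,\dots,u_k)(x)=\sum_ir\,u_i\big((x-b_i)/r\big).$$

Then $T:X^k\to X$ is an isomorphic embedding, and $T^*FT=r^dF_k$. So all systems with $\phi=0$ are approximately solvable. By Theorem 5.1, $F$ is a gradient or is of class (QM).

It remains to see that (QM) forces $a$ to be monotone. We use the usual oscillation argument; compare [2]. Let $\xi\ne\eta$ and $\zeta=(\xi-\eta)/2$. Choose $w\in C_c^\infty(O)$ with $\nabla w=(\xi+\eta)/2$ on a ball $O'\Subset O$, and set

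$$v_n(x)=\min\{n^{-1}\operatorname{dist}(n\zeta\cdot x,\mathbf Z),\ \operatorname{dist}(x,\mathbf R^d\setminus O')\}.$$

The functions $v_n$ are uniformly Lipschitz, and $v_n\rightharpoonup0$. Outside a subset of $O'$ whose measure tends to zero, $\nabla v_n=\pm\zeta$ on $O'$, and each sign occupies asymptotically half of $O'$. Thus (QM) gives

$$0\le\lim_n\langle F(w+v_n),v_n\rangle=\tfrac14|O'|\,(a(\xi)-a(\eta))\cdot(\xi-\eta).$$

Hence $a$ is monotone. □
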